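\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf Recovering Pre-Recruitment Mortality from Retrospective Prevalent Information - Identification and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobanks recruit only people who have reached a minimum age, so nobody who dies earlier is ever sampled. Current practice either imports the hazards below that age from external sources, or settles for inference conditional on survival to it. We show that in the Cox illness-death model neither is necessary. The diagnosis ages of the survivors identify all three baseline hazards below the minimum recruitment age, including the two hazards of death, and hence the unconditional cumulative incidence. For time-independent covariates we give a necessary and sufficient condition. Identification persists with internal time-dependent covariates of unspecified law, and with age-varying effects on onset. We construct an estimator from small convex problems and prove that its algorithm converges geometrically. Cumulative mortality of smoothness $\alpha\ge1$ is estimated at the minimax rate $n^{-\alpha/(2\alpha+1)}$. For $\alpha>1$, the cumulative hazard of early onset has a $\sqrt n$-consistent and asymptotically normal estimator. With continuous covariates, follow-up is not needed either: the Cox coefficients for death can be estimated at rate $\sqrt n$ from a sample in which no death is observed.
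\end{abstract}

{\bf keywords:} Biobank; Identifiability; Illness-death model; Left truncation; Minimax rate; Prevalent.

\section{Introduction}
Biobanks enroll adults and link them to electronic health records. Follow-up is prospective from the recruitment age onwards, and earlier diagnoses, the ``prevalent'' cases, are known retrospectively. Enrollment starts at a minimum age $c$, which is 40 in the UK Biobank (UKB) and considerably higher in studies of aging. We call $[0,c]$ the \emph{window}.

Delayed entry after age $c$ is handled by adjusting the risk sets. Inside the window the adjusted risk sets are empty, and a person who dies there has sampling probability zero. Yet the window is needed for basic questions. The probability of being diagnosed by a given age depends on all hazards from birth. Early-onset cases are of special interest in genetics, and those in the sample have been filtered by a mortality that is never seen.

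This work asks whether that mortality can be learned from the survivors alone. Under the Cox models commonly fitted to these data, it can. Mortality changes the covariate distribution of the surviving cases by an amount that depends on their age at diagnosis, and this change can be inverted.

\subsection{Related Work}
The difference between a life-history process and the same process conditioned on survival goes back to the ``purged'' Markov chains of \citet{hoem}; see \citet{keiding91} for the illness-death model. Without further structure the conditioning cannot be undone, since the survivors' law also describes a population in which nobody dies before $c$.

\citet{saarela} and \citet{vlm} combine prevalent and incident cases by conditional likelihood. When the hazards are parametric, their values in the window follow by extrapolation. In a semiparametric analysis of the UKB, \citet{gorfine21} take disease-free mortality below 40 from national life tables and assume that onset before 40 is negligible. They note that this excludes diseases such as breast cancer. \citet{gzs} and \citet{zg} work without covariates, and replace the cumulative incidence by its version conditional on survival to $c$.

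Our starting point is the pairwise pseudolikelihood of \citet{kg}, which uses prevalent cases to estimate the Cox coefficients for onset. It involves the cumulative baseline hazard of disease-free death only through its difference between the event ages of two participants. They observe that the unknown contribution of the window cancels from this difference. The cancellation is exact when both ages exceed $c$. When one of them is a diagnosis inside the window, a term remains, and so the data depend on mortality before $c$. We use this dependence for estimation. Their method leaves out internal time-dependent covariates and does not use prevalent cases for the baseline hazard of onset. Inside the window, the present method does both.

Identification through covariates is classical for frailty \citep{er} and for competing risks \citep{hh}. Under right truncation, proportional hazards carry some information on the truncated mass \citep{fms}. Survival has also been studied without follow-up, from current durations under stationary incidence \citep{keiding02}, and by comparing a prevalent sample with an incident one \citep{chan}. We assume neither stationarity nor an incident sample. To our knowledge, none of the earlier work identifies unspecified death hazards at ages where nobody is under observation.

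Several of our tools are borrowed. They are inverse weighting by a history-dependent survival probability \citep{rr}, solving moment conditions for a selection weight \citep{dh}, exponential calibration \citep{ds}, and the constructed-variable iteration of \citet{bt}.

\subsection{Our Contribution}
Theorem 1 shows that all hazards in the window are identified under a rank condition on the mortality risk scores. Proposition 1 gives the exact condition in the model of \citet{kg}. Theorems 2 and 3 provide a computable estimator, with rates and asymptotic normality. Theorem 4 shows that the rates for mortality and for the unconditional cumulative incidence cannot be improved. In particular, these quantities are not estimable at rate $\sqrt n$, although the cumulative hazard of onset is. Theorem 5 removes the follow-up altogether.

The argument rests on one identity. It turns the correction for survival into a Volterra equation that runs backwards from age $c$ and has a strongly monotone local part. This gives global uniqueness and a convergent algorithm at the same time.

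\section{Methodology}
Denote by $T_1$ and $T_2$ the ages at diagnosis and death, where either $T_1<T_2$ or $T_1=\infty$, and let $N(t)=I(T_1\le t)$. The covariates form a right-continuous process $Z(t)\in\mathbb R^p$. This process may be internal and may respond to the diagnosis, and its law is unspecified. Each member of the population has a recruitment age $R\in[c,\tau]$ and can be sampled only if $T_2>R$.

Throughout, $\Pr$ refers to the population, $\E$ is expectation given $T_2>R$, and $\Pn$ is the average over $n$ independent participants. For each participant we observe $R$ and the path of $(N,Z)$ on $[0,R]$. Except in Section 3, right-censored follow-up is also available. True values carry a superscript $o$ when needed.

Given $R$ and the history before age $t$, the hazards of onset, disease-free death and death after diagnosis are
\[
h_{012}(t)e^{\beta_{12}^TZ(t-)},\qquad h_{013}(t)e^{\beta_{13}^TZ(t-)},\qquad h_{023}(t)e^{\beta_{23}^T(Z(t-)^T,T_1)^T},
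\]
with unspecified baselines and cumulative baselines $H_{0k}$. The absence of $R$ from these expressions is the usual assumption of independent entry. Inside the window we allow the more general onset hazard
\begin{equation}\label{eq:onset}
\exp\{a(t)^TX(t)+\beta_{12}^TZ(t-)\},\qquad t\le c,
\end{equation}
where $X(t)$ consists of the constant 1 and any chosen components of $Z(t-)$, and $h_{012}=e^{a_1}$. The choice $X\equiv1$ is the Cox model. The choice $X=(1,Z^T)^T$ lets all effects on early onset vary freely with age.

Write $\mu=(h_{013},h_{023})^T$ and
\[
B(t)=\int_t^c\mu(s)ds\quad(t\le c),\qquad H^+(t)=\int_c^t\mu(s)ds\quad(t\ge c).
\]
The parameter $\theta=(\beta_{12},\beta_{13},\beta_{23},H^+)$ is estimated from the follow-up by the partial-likelihood and Breslow estimators with adjusted risk sets, denoted jointly by $\widehat\theta$. Our target is the function $\phi=(a^T,B^T)^T$ on $[0,c]$.

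\subsection{The Proposed Approach}
Suppose first that $Z$ is time-independent and $X\equiv1$. Let $q(t|Z)$ be the density of being diagnosed at $t\le c$ and alive at $c$, divided by the probability of being alive and healthy at $c$. The unknown probability of survival to $c$ cancels from this ratio, and
\begin{align}
\ln q(t|Z)={}&a(t)+\beta_{12}^TZ+e^{\beta_{12}^TZ}\int_t^ce^{a(s)}ds\nonumber\\
&+B_1(t)e^{\beta_{13}^TZ}-B_2(t)e^{\beta_{23}^T(Z^T,t)^T}.\label{eq:q}
\end{align}
The two unobserved cumulative death hazards thus appear as coefficients of known functions of $Z$.

With internal covariates there is no such formula, because survival depends on the unspecified future of $Z$. We use a moment identity instead. The hazard of death is $\mu(t)^Tr(t-)$, and a diagnosis at age $t$ makes $r$ jump by $J(t)$, where
\[
r(t)=\begin{pmatrix}\{1-N(t)\}e^{\beta_{13}^TZ(t)}\\ N(t)e^{\beta_{23}^T(Z(t)^T,\,T_1\wedge t)^T}\end{pmatrix},\qquad
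J(t)=\begin{pmatrix}-e^{\beta_{13}^TZ(t-)}\\ e^{\beta_{23}^T(Z(t-)^T,\,t)^T}\end{pmatrix}.
\]
Let $F=(-X^T,J^T)^T$ and $y(t)=I(T_1\ge t)e^{\beta_{12}^TZ(t-)}$. For $t\le c$ define
\begin{align*}
w(t;\phi,\theta)&=\exp\Big\{\int_{(t,c]}B(s)^Tdr(s)+\int_{(c,R]}r(s-)^TdH^+(s)\Big\},\\
d\Psi(t;\phi,\theta)&=w(t;\phi,\theta)\big\{e^{\phi(t)^TF(t)}dN(t)-y(t)dt\big\}.
\end{align*}
These expressions make sense for any bounded Borel function $\phi$. Lemma 1 in the Appendix shows that for every bounded predictable process $f$,
\begin{equation}\label{eq:moment}
\E\int_0^cf(t)\,d\Psi(t;\phi^o,\theta^o)=0 .
\end{equation}
It also shows that, with $W(t)=w(t;\phi^o,\theta^o)e^{B^o(t)^Tr(t)}$ and $t\le c$,
\begin{equation}\label{eq:pop}
S(t)=\Pr(T_2>t)=\frac{\E W(t)}{\E W(0)},\qquad
G(t)=\Pr(T_1\le t)=\frac{\E\int_0^tW\,dN}{\E W(0)} .
\end{equation}
For $t>c$ we have $G(t)=G(c)+S(c)\Pr(c<T_1\le t\mid T_2>c)$. Hence $G(c)$ and $S(c)$ are what is needed to turn the conditional cumulative incidence into the unconditional one.

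\subsection{Cox Model - Identification}
The assumptions are listed in Appendix A.1, and all proofs are in Appendix A.2. The substantive assumption is A.2, which requires $\E\{y(t)F(t)F(t)^T\}$ to be uniformly positive definite. It involves only $\theta$ and observed quantities, so it can be examined in the data.

\begin{theorem}
Under assumptions A.1--A.2, $\phi^o$ is the only bounded Borel solution, up to null sets, of
\[
\E\int_0^tF(s)\,d\Psi(s;\phi,\theta^o)=0,\qquad 0\le t\le c .
\]
Consequently $\theta^o$ and the law of the participants' histories determine $a$, $h_{013}$, $h_{023}$, $S$ and $G$ on the whole window.
\end{theorem}

For time-independent covariates the answer can be made exact. Write $\beta_{23}=(\gamma^T,\kappa)^T$, and consider the random variables $e_{12}=e^{\beta_{12}^TZ}$, $e_{13}=e^{\beta_{13}^TZ}$ and $e_{23}=e^{\gamma^TZ}$.

\begin{proposition}
Let $Z$ be bounded and time-independent, let $X\equiv1$, and leave the law of $(Z,R)$ unrestricted. Suppose the coefficients and the hazards after age $c$ are known, and the true baseline hazards are bounded away from $0$ and $\infty$ on $[0,c]$. Among models with bounded $a$ and $\mu$, the three baseline hazards on $[0,c]$ are identified if and only if
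\begin{enumerate}[label=(\roman*),nosep]
\item $e_{13}$ and $e_{23}$ are linearly independent, and
\item their span does not contain both $1$ and $e_{12}$.
\end{enumerate}
\end{proposition}

In this setting A.2 says that $1,e_{13},e_{23}$ are linearly independent. A single binary covariate never suffices for identification. A single genetic variant with three genotypes suffices whenever its two mortality coefficients are nonzero and different.

\subsection{Cox Model - Estimation of $\phi$}
Let $\alpha\ge1$ be the H\"older smoothness of $\phi^o$. As $B$ is an integral, bounded death hazards already give it smoothness 1. Divide $[0,c]$ into consecutive intervals $I_1,\ldots,I_m$ of length $b=c/m$. Let $\mathcal S$ be the space of vector functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each interval. Let $\mathcal S_K$ be its subset of functions bounded by the constant $K$ of assumption A.3.

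\begin{algorithm}[ht]
\caption{Iterated Calibration}
\begin{enumerate}[label=(\roman*)]
\item Compute $\widehat\theta$ and insert it in $r$, $F$ and $y$. Choose any $\phi^{(0)}\in\mathcal S_K$.
\item For $j=0,1,\ldots$, let
\[
\phi^{(j+1)}=\arg\min_{u\in\mathcal S_K}\Pn\int_0^cw(t;\phi^{(j)},\widehat\theta)\big\{e^{u(t)^TF(t)}dN(t)-u(t)^TF(t)y(t)dt\big\}.
\]
\item Return the limit $\widehat\phi$, together with $\widehat H_{012}(t)=\int_0^te^{\widehat a_1(s)}ds$ and the empirical plug-in versions $\widehat S,\widehat G$ of Eq.~(\ref{eq:pop}).
\end{enumerate}
\end{algorithm}

Step (ii) separates into $m$ convex problems of fixed dimension. It requires no model for the covariate process, the recruitment age or the censoring.

\subsection{Cox Model - Asymptotic Results and Optimality}
In all that follows, the interval length satisfies
\begin{equation}\label{eq:b}
b\to0,\qquad \sqrt n\,b/\ln n\to\infty .
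\end{equation}

\begin{theorem}
Under assumptions A.1--A.4, with probability tending to one, Step (ii) has a unique fixed point $\widehat\phi$, and $\|\phi^{(j)}-\widehat\phi\|_\infty\le C2^{-j}$ from every starting point, with $C$ free of $n$. For each $t\in[0,c]$,
\[
|\widehat\phi(t)-\phi^o(t)|+|\widehat S(t)-S(t)|+|\widehat G(t)-G(t)|=O_p\{(nb)^{-1/2}+b^\alpha\}.
\]
For $b\asymp n^{-1/(2\alpha+1)}$ this is $O_p(n^{-\alpha/(2\alpha+1)})$. The bound is uniform over families of laws that satisfy A.1--A.3 with common constants and have $\|\widehat\theta-\theta^o\|=O_p(n^{-1/2})$ uniformly.
\end{theorem}

\begin{theorem}
Let assumptions A.1--A.4 hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\alpha>1$ and $\sqrt n\,b^\alpha\to0$. For each bounded Borel function $v$ there are bounded, zero-mean i.i.d.\ variables $\zeta_i$ such that
\[
\sqrt n\int_0^cv^T(\widehat\phi-\phi^o)dt=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1).
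\]
The same kind of representation, and hence asymptotic normality, holds for $\sqrt n\{\widehat H_{012}(t)-H^o_{012}(t)\}$ at each $t\le c$.
\item Suppose $nb^{2\alpha+1}\to0$. For each $t\in[0,c]$ and unit vector $v$ there are constants $\sigma_n\asymp(nb)^{-1/2}$ such that $v^T\{\widehat\phi(t)-\phi^o(t)\}/\sigma_n\xrightarrow{D}N(0,1)$.
\end{enumerate}
\end{theorem}

With $X=(1,Z^T)^T$, part (i) gives $\sqrt n$ inference on age-averaged covariate effects on early onset, corrected for the unseen deaths. When the limiting variance is positive, confidence intervals need no variance formula. One splits the sample into a fixed number of equal groups and applies the Student interval to the group estimates \citep{im}.

The next result shows that the slower rate of Theorem 2 is unavoidable near every law with positive mortality.

\begin{theorem}
Let a law satisfy A.1--A.3, with $h_{013}$ and $h_{023}$ bounded away from zero on $[0,c]$. Let the target be one of $H_{013}(t)$, $H_{023}(t)$, $S(t)$, $G(t)$ with $0<t\le c$, or one of $B_1(t)$, $B_2(t)$ with $0\le t<c$. For every $\epsilon_0>0$ there are $\epsilon_1>0$ and a sequence of alternative laws in the model with the following properties.
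\begin{enumerate}[label=(\roman*),nosep]
\item They have the same $\theta$ and $a$, their $B$ is within $\epsilon_0$ of $B^o$ in H\"older norm of order $\alpha$, and their sampled density ratio to the given law tends to one uniformly.
\item For large $n$, every estimator has error at least $\epsilon_1n^{-\alpha/(2\alpha+1)}$ with probability at least $1/4$, under either the given law or the $n$th alternative.
\end{enumerate}
\end{theorem}

\section{Retrospective Data without Follow-up}
So far the mortality coefficients came from deaths observed after recruitment. Suppose now that $R\equiv c$ and there is no follow-up, so the data contain no death at all. We take the most general onset model, $X=(1,Z^T)^T$, and absorb $\beta_{12}$ into $a$. We drop $T_1$ from the covariates for death after diagnosis, since Eq.~(\ref{eq:q}) shows that its coefficient is confounded with $B_2$. Thus $\theta=(\theta_1,\theta_2)=(\beta_{13},\beta_{23})$.

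An initial estimator $\widetilde\theta$ is obtained by minimizing
\begin{equation}\label{eq:init}
\sum_{j\ge1}2^{-j}\Big|\Pn\int_0^cf_j\{t,Z(t-)\}\,d\Psi(t;\phi,\theta)\Big|,
\end{equation}
where $f_1,f_2,\ldots$ are the monomials, scaled to be bounded by one on the range of $(t,Z)$. The minimum is over $\theta$ in a compact set $\Theta$, and over functions $\phi$ with supremum and Lipschitz constant at most $K$, with $B$ nonincreasing and $B(c)=0$.

To refine it, enlarge $r$ to $(r_1,r_1Z^T,r_2,r_2Z^T)^T$ and enlarge $J$ in the same way. Denote the coefficient functions by $(B_1,D_1^T,B_2,D_2^T)^T$, so that $D_1=D_2=0$ under the true model. Run Algorithm 1 in the enlarged model at the current value of $\theta$, and update
\begin{equation}\label{eq:update}
\theta_j\ \leftarrow\ \theta_j+\int_0^c\widehat D_j\,dt\Big/\int_0^c\widehat B_j\,dt,\qquad j=1,2 .
\end{equation}
Let $\widehat\theta$ be the result of $\lceil\log_2n\rceil+1$ updates started at $\widetilde\theta$.

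\begin{theorem}
Under assumptions A.1 and A.5, the law of the survivors' histories identifies $\beta_{13}$, $\beta_{23}$, $a$, $h_{013}$ and $h_{023}$. If also A.3 holds with $\alpha>1$, and the updates use $\sqrt n\,b^\alpha\to0$, then $\widehat\theta$ satisfies A.4. In particular, $\sqrt n(\widehat\theta-\theta^o)$ is asymptotically normal with mean zero, and Theorems 2 and 3 hold with this $\widehat\theta$.
\end{theorem}

\section{Discussion}
Under the Cox illness-death model, prevalent cases carry information on the part of the population that could never be recruited. A zero sampling probability does not prevent identification of its mortality. Its cost is a slower rate of convergence.

The proofs of Theorems 1--3 use only that the death hazard is linear in a vector $r(t)$, which is a smooth function of $\{N(t),Z(t),T_1\wedge t\}$ and the coefficients. Provided A.2 holds, they therefore cover a sum of cause-specific Cox models with separate baselines. This allows the mixture of causes of death to differ between young and old ages.

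The results have clear limits. They are model-based, since the mortality risk scores must be valid inside the window. Equation~(\ref{eq:moment}) supplies checks through instruments other than $F$, but it cannot rule out every departure. Selection must act through death only, and the histories must be accurately recorded. Diagnoses must occur throughout the window; otherwise the origin should be moved to the age at which they begin. Precision depends on the number of early diagnoses and deteriorates as the risk scores approach collinearity. We therefore expect the mortality estimates to be more useful for common diseases in cohorts recruited late in life than for rare cancers before age 40. Finite-sample performance has not been studied here, and we do not claim that the variances in Theorems 3 and 5 are the smallest possible.

\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
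\section{Appendix}

\subsection{Assumptions}
Let $V(t)$ be the sum of $t$, $N(t)$ and the total variation of $Z$ on $(0,t]$, and write $V(I)=\int_IdV$. The norm $\|\theta\|$ is the Euclidean norm of the coefficients plus $\sup_{[c,\tau]}|H^+|$.

\begin{enumerate}[label=A.\arabic*]
\item $Z$, $V(\tau)$, $a$ and $\mu$ are bounded, and $Z$ does not jump at $T_1$. The measure $\E\{dV(t)\}$ on $[0,c]$ and the measure $\E\{dV(t)dV(s)\}$ on $\{0\le t<s\le c\}$ have bounded Lebesgue densities.
\item The smallest eigenvalue of $\E\{y(t)F(t)F(t)^T\}$ is bounded away from zero on $(0,c]$.
\item The derivative of $\phi^o$ of order $\ell=\lceil\alpha\rceil-1$ is H\"older continuous with exponent $\alpha-\ell$, where $\alpha\ge1$. The supremum and Lipschitz constant of $\phi^o$ are at most $K-1$ for a known $K$.
\item $\sqrt n(\widehat\theta-\theta^o)$ is asymptotically tight and equals $n^{-1/2}\sum_i\xi_i+o_p(1)$ in the norm $\|\cdot\|$, where $\xi_i$ is a bounded zero-mean function of the data of participant $i$.
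\item (Section 3 only.) The vectors $\beta^o_{13}$, $\beta^o_{23}$ and $0$ are distinct, $\theta^o\in\Theta$, and $h_{013},h_{023}$ are bounded away from zero. For all $t\in(0,c]$, the measure $m_t(dz)=\E\,I\{T_1\ge t,Z(t-)\in dz\}$ is at least a fixed positive multiple of Lebesgue measure on a fixed ball.
\end{enumerate}

With bounded hazards, the conditions on $V$ hold automatically for time-independent covariates. They also hold for covariates that are Lipschitz in age apart from a bounded number of jumps with bounded intensity.

Assumption A.4 is the standard behaviour of the partial-likelihood and Breslow estimators under independent censoring \citep{ag,lfw}. It holds when the information matrices are nonsingular and both risk sets have probability bounded away from zero on $[c,\tau]$. A risk-set condition of this kind is also imposed by \citet{kg}. If $R$ has no atom at $c$, one can raise $c$ slightly, to an age before which nobody is censored, and replace $R$ by $\max(R,c)$.

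\subsection{Proofs}
Below, $C$ is a constant that may change from line to line. Omitted arguments are at their true values, and integrals without limits are over the window.

The vector $r$ and its derivatives in the coefficients are Lipschitz functions of $(N,Z,T_1\wedge t)$, so their variation measures are at most $C\,dV$. Also,
\[
\int_{(c,R]}r(s-)^TdH^+(s)=r(R)^TH^+(R)-\int_{(c,R]}H^+(s)^Tdr(s).
\]
For bounded $\phi$ and $\theta$, it follows that $w$ is bounded away from $0$ and $\infty$. It also follows that $\int g^TF\,d\Psi$ and its first two derivatives in $(\phi,\theta)$, taken in the norm $\|\phi\|_\infty+\|\theta\|$, are bounded by $C\int|g|dV$. Finally,
\begin{equation}\label{eq:lip}
|w(t;\phi,\theta)-w(t;\phi',\theta)|\le C\int_{(t,c]}|\phi-\phi'|\,dV .
\end{equation}

\medskip\noindent\underline{Identification}

\begin{lemma}
Under A.1, Eqs.~(\ref{eq:moment}) and (\ref{eq:pop}) hold. Moreover, $\E(\int f\,d\Psi)^2\ge C^{-1}\E\int f^2y\,dt$ for bounded predictable $f$.
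\end{lemma}
\begin{proof}[Proof of Lemma 1]
Let $\Lambda(t)=\int_0^t\mu^Tr\,ds$ and $L(t)=I(T_2>t)e^{\Lambda(t)}$, and let $M$ be $N$ minus its compensator on $[0,c]$. Under $\Pr$, both $L$ and $M$ are bounded martingales of finite variation. They have no common jump, because $T_1\ne T_2$, so $LM$ is a martingale. As $R\ge c$ is a stopping time, $dQ=L(R)\,d\Pr$ defines a probability under which $M$ is still a martingale. The density of $Q$ with respect to the sampled law is proportional to $e^{\Lambda(R)}$, and is bounded above and below.

Integration by parts gives
\begin{equation}\label{eq:parts}
\int_t^c\mu^Tr\,ds=B(t)^Tr(t)+\int_{(t,c]}B^Tdr ,
\end{equation}
so $W(t)=e^{\Lambda(R)-\Lambda(t)}$. Optional stopping of $L$ at $t$ and at $T_1\wedge t$ gives $S(t)=E_Qe^{-\Lambda(t)}$ and $G(t)=E_Q\int_0^te^{-\Lambda}dN$. This is Eq.~(\ref{eq:pop}).

The process $\pi(t)=\exp\{B(0)^Tr(0)+\int_{(0,t)}B^Tdr\}$ is predictable and bounded away from $0$ and $\infty$. By Eq.~(\ref{eq:parts}) at $0$, we have $e^{\Lambda(R)}=\pi(t)e^{B(t)^T\Delta r(t)}w(t)$ for every $t\in(0,c]$. Here $\Delta r(t)=J(t)$ at $t=T_1$, and $\Delta r(t)=0$ for almost every $t$. By Eq.~(\ref{eq:onset}), on $\{T_2>R\}$,
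\[
\int f\,d\Psi=e^{\Lambda(R)}\int f\pi^{-1}e^{-a^TX}dM .
\]
Under $Q$ the last integral has mean zero and second moment $E_Q\int f^2\pi^{-2}e^{-a^TX}y\,dt$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Lemma 1, $\phi^o$ is a solution. Let $\phi$ be another, and put $\delta=\phi-\phi^o$. Subtract the two equations and integrate $\delta$ against the difference over a Borel set $A$:
\begin{multline*}
\E\int_A\delta^TF\,w(t;\phi^o)\big(e^{\phi^TF}-e^{\phi^{oT}F}\big)dN\\
=-\E\int_A\delta^TF\{w(t;\phi)-w(t;\phi^o)\}\big(e^{\phi^TF}dN-y\,dt\big).
\end{multline*}
By the mean value theorem, Eq.~(\ref{eq:moment}) and A.2, the left side is at least
\begin{equation}\label{eq:coercive}
C^{-1}\E\int_A(\delta^TF)^2we^{\phi^{oT}F}dN=C^{-1}\E\int_A(\delta^TF)^2wy\,dt\ge C^{-1}\int_A|\delta|^2dt .
\end{equation}
By Eq.~(\ref{eq:lip}) and A.1, the right side is at most $C\int_A|\delta(t)|\int_t^c|\delta(s)|ds\,dt$. As $A$ is arbitrary, $|\delta(t)|\le C\int_t^c|\delta(s)|ds$ almost everywhere. Gronwall's inequality gives $\delta=0$.

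Any other model with the same $\theta$ and the same sampled law solves the same equation, by Lemma 1. It therefore has the same $\phi$, and by Eq.~(\ref{eq:pop}) the same $S$ and $G$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Given $(Z,R)$, consider the sampled density of a diagnosis at $t\le c$, divided by the sampled probability of no diagnosis by $c$. It equals $q(t|Z)$ times a known ratio of probabilities of surviving from $c$ to $R$. Thus $q$ and the sampled law given $(Z,R)$ determine each other. The sampled law of $(Z,R)$ can always be matched by changing its population law.

Let $A(t)=\int_t^ce^{a(s)}ds$, and let $\delta$ denote differences between two models. By Eq.~(\ref{eq:q}), they are indistinguishable exactly when, almost surely and for almost every $t$,
\begin{equation}\label{eq:equiv}
\delta a(t)+\delta A(t)e_{12}+\delta B_1(t)e_{13}-\delta B_2(t)e^{\kappa t}e_{23}=0 .
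\end{equation}
Let $\mathcal E$ be the span of $e_{13}$ and $e_{23}$. If $1\notin\mathcal E$, apply a linear functional that vanishes on $\mathcal E$ and equals one at $1$. This gives $|\delta a(t)|\le C|\delta A(t)|\le C\int_t^c|\delta a|$, so $\delta a=0$. If $1\in\mathcal E$ but $e_{12}\notin\mathcal E$, then $\delta A=0$, and again $\delta a=0$. In both cases (i) gives $\delta B=0$.

Conversely, if $e_{23}=ke_{13}$, take $\delta a=0$, $\delta B_2(t)=\epsilon(c-t)$ and $\delta B_1(t)=ke^{\kappa t}\delta B_2(t)$. If $1,e_{12}\in\mathcal E$, take $\delta a(t)=\epsilon(c-t)$, express $1$ and $e_{12}$ through $e_{13}$ and $e_{23}$, and solve Eq.~(\ref{eq:equiv}) for $\delta B$. In either case $\delta B(c)=0$ and $\delta B$ has Lipschitz constant $O(\epsilon)$. For small $\epsilon$ the perturbed hazards are positive and bounded, so identification fails.
\end{proof}

\medskip\noindent\underline{Convergence and rates}

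\medskip
Let $\|g\|_{(k)}=\sup_{I_k}|g|$, and let $\mathcal G_k$ be the set of $g\in\mathcal S$ that vanish outside $I_k$ and have $\|g\|_{(k)}\le1$. Define
\[
U_n(g;u,\theta)=\Pn\int g^TF\,d\Psi(\cdot\,;u,\theta),\qquad
\varepsilon_k(u,\theta)=b^{-1}\sup_{g\in\mathcal G_k}|U_n(g;u,\theta)| ,
\]
with $F$ evaluated at $\theta$. Let $\Omega_n$ be the event that for all $k\le l$ and $g\in\mathcal S$,
\begin{equation}\label{eq:event}
\begin{gathered}
\Pn V(I_k)\le Cb,\qquad \Pn\int_{I_k}V\{I_l\cap(t,c]\}\,dV(t)\le Cb^2,\\
\Pn\int_{I_k}(g^TF)^2dN\ge C^{-1}b\|g\|_{(k)}^2 .
\end{gathered}
\end{equation}
The first two bounds hold in expectation by A.1. The third holds in expectation by Eq.~(\ref{eq:coercive}) and the equivalence of norms on polynomials of fixed degree. Apply Bernstein's inequality to the first two averages, and to the entries of the third quadratic form in a basis of rescaled monomials. With $C$ large enough, $\Omega_n$ fails with probability at most $Cm^2e^{-nb^2/C}$, which tends to zero by Eq.~(\ref{eq:b}). On $\Omega_n$, the first bound shows that the third persists, with a larger $C$, for all $\theta$ in a fixed neighbourhood of $\theta^o$.

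We also use a discrete Gronwall inequality. For nonnegative numbers with $C_1b\le1/2$,
\begin{equation}\label{eq:gron}
d_k\le x_k+C_1b\sum_{l\ge k}d_l\ \text{ for all }k\quad\Longrightarrow\quad d_k\le x_k+Cb\sum_lx_l\ \text{ for all }k .
\end{equation}
Indeed, $s_k=b\sum_{l\ge k}d_l$ satisfies $(1-C_1b)s_k\le s_{k+1}+bx_k$, so $s_k\le e^{2C_1c}b\sum_lx_l$. The same holds with $l\le k$ in place of $l\ge k$.

\begin{lemma}
On $\Omega_n$, for large $n$ and every $\theta$ in a fixed neighbourhood of $\theta^o$, the map $\mathcal T$ of Step (ii) evaluated at $\theta$ has a unique fixed point $\widehat\phi_\theta$. For all $u\in\mathcal S_K$ we have $\|\mathcal T^ju-\widehat\phi_\theta\|_\infty\le C2^{-j}$ and
\[
\|\widehat\phi_\theta-u\|_{(k)}\le C\Big\{\varepsilon_k(u,\theta)+b\sum_l\varepsilon_l(u,\theta)\Big\}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma 2]
Let $U_n(g;u|\phi)=\Pn\int g^TFw(t;\phi,\theta)(e^{u^TF}dN-y\,dt)$. This is the derivative of the objective of Step (ii) at $u$ in the direction $g$. By Eq.~(\ref{eq:event}) the objective is strictly convex, so $\mathcal T$ is well defined.

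Take $\phi,\phi',u\in\mathcal S_K$, and let $g$ equal $\mathcal T\phi-u$ on $I_k$ and zero elsewhere. The set $\mathcal S_K$ is a product of convex sets over the intervals, so optimality gives $U_n(g;\mathcal T\phi|\phi)\le0$. By Eqs.~(\ref{eq:event}) and (\ref{eq:lip}),
\begin{align}
C^{-1}b\|g\|_{(k)}^2&\le U_n(g;\mathcal T\phi|\phi)-U_n(g;u|\phi)\nonumber\\
&\le-U_n(g;u|\phi')+Cb^2\|g\|_{(k)}\sum_{l\ge k}\|\phi-\phi'\|_{(l)} .\label{eq:key}
\end{align}
For $u=\mathcal T\phi'$, optimality gives $U_n(g;u|\phi')\ge0$. Hence
\[
\|\mathcal T\phi-\mathcal T\phi'\|_{(k)}\le C_1b\sum_{l\ge k}\|\phi-\phi'\|_{(l)} .
\]
In the norm $\max_ke^{4C_1kb}\|\cdot\|_{(k)}$, the Lipschitz constant of $\mathcal T$ is therefore at most $C_1b/(1-e^{-4C_1b})\le C_1b+1/4\le1/2$. This norm is equivalent to the supremum norm uniformly in $n$, and the contraction theorem proves the first claims. For the last claim, take $\phi=\widehat\phi_\theta$ and $\phi'=u$ in Eq.~(\ref{eq:key}), and apply Eq.~(\ref{eq:gron}).
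\end{proof}

\begin{proof}[Proof of Theorem 2]
Lemma 2 gives the convergence of the algorithm. By A.3, piecewise Taylor expansion gives $\phi^*\in\mathcal S_K$ with $\|\phi^*-\phi^o\|_\infty\le Cb^\alpha$. On $\Omega_n$,
\[
\varepsilon_k(\phi^*,\widehat\theta)\le\varepsilon_k(\phi^o,\theta^o)+C\big(b^\alpha+\|\widehat\theta-\theta^o\|\big).
\]
For $g\in\mathcal G_k$, the variable $\int g^TF\,d\Psi$ has mean zero by Lemma 1. It is bounded by $CV(I_k)$, and $\E V(I_k)^2\le C\E V(I_k)\le Cb$. As $\mathcal G_k$ has fixed dimension, $\E\,\varepsilon_k(\phi^o,\theta^o)^2\le C/(nb)$. Bernstein's inequality also gives $\max_k\varepsilon_k(\phi^o,\theta^o)^2=O_p\{\ln n/(nb)\}$.

Put $\delta=\widehat\phi-\phi^o$ and $\rho_n=(nb)^{-1/2}+b^\alpha$. Lemma 2 with $u=\phi^*$ yields
\begin{equation}\label{eq:rates}
|\delta(t)|=O_p(\rho_n),\quad b\sum_k\|\delta\|_{(k)}^2=O_p(\rho_n^2),\quad \|\delta\|_\infty^2=O_p\Big(\frac{\ln n}{nb}+b^{2\alpha}\Big).
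\end{equation}
Each plug-in average in Eq.~(\ref{eq:pop}) differs from the average at the true parameters by at most
\[
C\Big\{|\delta(t)|+|\delta(0)|+\Pn\int|\delta|dV+\|\widehat\theta-\theta^o\|\Big\}.
\]
This is $O_p(\rho_n)$ by Eqs.~(\ref{eq:event}) and (\ref{eq:rates}). The averages at the true parameters have error $O_p(n^{-1/2})$, and $\E W(0)\ge1$. All constants depend only on those in the assumptions, which gives the uniformity.
\end{proof}

\medskip\noindent\underline{Normality}

\begin{proof}[Proof of Theorem 3]
Let $\lambda(\delta)=\int v^T\delta\,ds$ in case (i), and $\lambda(\delta)=v^T\delta(t)$ in case (ii).

\emph{Step 1: an adjoint equation.} The derivative of $\int g^TF\,d\Psi$ in $\phi$, in a direction $\delta$ with $B$-component $\delta_B$, is
\[
\Gamma(g,\delta)=\int(g^TF)(\delta^TF)we^{\phi^{oT}F}dN+\int g(s)^TF(s)\Big(\int_{(s,c]}\delta_B^Tdr\Big)d\Psi(s).
\]
By Eq.~(\ref{eq:moment}) and A.1,
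\[
\E\Gamma(g,\delta)=\int g^T\Sigma\delta\,ds+\iint_{s<s'}g(s)^T\mathcal K(s,s')\delta(s')\,ds\,ds' ,
\]
where $\mathcal K$ is bounded and $\Sigma=\E(wyFF^T)$ is bounded and uniformly positive definite.

We seek $g_n\in\mathcal S$ with $\E\Gamma(g_n,\delta)=\lambda(\delta)$ for all $\delta\in\mathcal S$. Put $\lambda_k=b^{-1}\sup_{\mathcal G_k}|\lambda|$. Taking for $\delta$ the restriction of $g_n$ to $I_k$ gives $\|g_n\|_{(k)}\le C\lambda_k+Cb\sum_{l\le k}\|g_n\|_{(l)}$. By Eq.~(\ref{eq:gron}),
\begin{equation}\label{eq:adj}
\|g_n\|_{(k)}\le C\Big(\lambda_k+b\sum_l\lambda_l\Big).
\end{equation}
This bound holds for any linear functional $\lambda$. It shows that the square linear system is injective, so $g_n$ exists. In both cases $b\sum_k\|g_n\|_{(k)}\le C$, and hence $\Pn\int|g_n|dV\le C$ on $\Omega_n$.

\emph{Step 2: expansion.} By Eq.~(\ref{eq:rates}), $\|\widehat\phi\|_\infty<K$ with probability tending to one, and then $U_n(g_n;\widehat\phi,\widehat\theta)=0$. Let $\Xi(g)$ be the derivative of $\int g^TF\,d\Psi$ in $\theta$. It is a random linear functional with norm at most $C\int|g|dV$. Taylor expansion, Eq.~(\ref{eq:rates}) and $\|\phi^*-\phi^o\|_\infty\le Cb^\alpha$ give
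\[
0=U_n(g_n;\phi^o,\theta^o)+\Pn\Gamma(g_n,\widehat\phi-\phi^*)+\Pn\Xi(g_n)(\widehat\theta-\theta^o)+O_p\Big(b^\alpha+\frac{\ln n}{nb}\Big).
\]
Let $(p_j)$ be an $L^2$-orthonormal basis of $\mathcal S$ whose members are each supported on one interval, so that $\sum_j|p_j(s)|^2\le C/b$. Since $V$ is bounded, the Cauchy--Schwarz inequality gives
\[
\Gamma(g,p_j)^2\le C\int|g|^2|p_j|^2dV+C\iint_{s<s'}|g(s)|^2|p_j(s')|^2dV(s)dV(s').
\]
Thus $\sum_j\E\Gamma(g,p_j)^2\le C\|g\|_2^2/b$ by A.1. The linear functional $(\Pn-\E)\Gamma(g_n,\cdot)$ on $(\mathcal S,\|\cdot\|_2)$ therefore has norm $O_p\{\|g_n\|_2(nb)^{-1/2}\}$. Also $\|\widehat\phi-\phi^*\|_2=O_p(\rho_n)=o_p(b^{1/2})$ and $\ln n/(nb)=o(n^{-1/2})$, by Eq.~(\ref{eq:b}). Using the definition of $g_n$, we conclude that
\begin{align}
\lambda(\widehat\phi-\phi^o)={}&-U_n(g_n;\phi^o,\theta^o)-\Pn\Xi(g_n)(\widehat\theta-\theta^o)\nonumber\\
&+O_p(b^\alpha)+o_p\{(1+\|g_n\|_2)n^{-1/2}\}.\label{eq:expand}
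\end{align}

\emph{Step 3: case (i).} By Eq.~(\ref{eq:adj}), $g_n$ is uniformly bounded. The Volterra equation
\[
\Sigma(s')g(s')+\int_0^{s'}\mathcal K(s,s')^Tg(s)ds=v(s')
\]
has a bounded solution $g$, by successive approximation. Its $L^2$-projection $\bar g_n$ on $\mathcal S$ converges to $g$ in $L^2$. The difference $g_n-\bar g_n$ solves the system of Step 1 for the functional $\E\Gamma(g-\bar g_n,\cdot)$, for which $b\sum_k\lambda_k\le C\|g-\bar g_n\|_1\to0$. By Eq.~(\ref{eq:adj}), $g_n\to g$ in $L^1$, and by boundedness also in $L^2$.

Now $\E\{\int(g_n-g)^TF\,d\Psi\}^2\le C\|g_n-g\|_2^2$ and $\E\|\Xi(g_n-g)\|\le C\|g_n-g\|_1$. So $g_n$ may be replaced by $g$ in Eq.~(\ref{eq:expand}) at a cost of $o_p(n^{-1/2})$. The functionals $(\Pn-\E)\Xi(g)$ are bounded in norm and tend to zero at each fixed argument, hence uniformly on compact sets. By the tightness in A.4, their value at $\sqrt n(\widehat\theta-\theta^o)$ is $o_p(1)$. The representation follows with
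\[
\zeta_i=-\int g^TF_i\,d\Psi_i-\{\E\Xi(g)\}(\xi_i).
\]
For the cumulative hazard, $\widehat H_{012}(t)-H^o_{012}(t)=\int_0^te^{a_1^o}(\widehat a_1-a_1^o)ds+O(\|\widehat\phi-\phi^o\|_\infty^2)$. The remainder is $o_p(n^{-1/2})$ by Eq.~(\ref{eq:rates}).

\emph{Step 4: case (ii).} By Eq.~(\ref{eq:adj}), $|g_n|\le C/b$ on the interval containing $t$, and $|g_n|\le C$ elsewhere. Taking $\delta$ equal to $v$ on that interval and zero elsewhere gives $1=\E\Gamma(g_n,\delta)\le Cb^{1/2}\|g_n\|_2$. Hence $\|g_n\|_2^2\asymp1/b$. By Lemma 1, A.1 and A.2, the summands of $U_n(g_n;\phi^o,\theta^o)$ have mean zero and variance of exact order $1/b$. They are bounded by $C/b$, so Lindeberg's condition follows from $nb\to\infty$. All other terms in Eq.~(\ref{eq:expand}) are $o_p\{(nb)^{-1/2}\}$.
\end{proof}

\medskip\noindent\underline{Lower bound}

\begin{proof}[Proof of Theorem 4]
Let $b=n^{-1/(2\alpha+1)}$, and let $\chi$ be smooth and supported on $[-1,1]$, with $\chi(0)=1$. For $t_0\in[0,c)$, let $\delta B(s)$ have $j$th component $\epsilon b^\alpha\chi\{(s-t_0)/b\}$ and other component zero. For large $n$, $\delta B(c)=0$. Its derivative and H\"older norm are $O(\epsilon)$, so for small $\epsilon$ the function $B^o+\delta B$ corresponds to positive bounded hazards.

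Change the death hazard accordingly by Girsanov's theorem for counting processes \citep[Section II.7]{abgk}. This leaves the onset hazard unchanged. By Eq.~(\ref{eq:parts}), the likelihood ratio on $\{T_2>R\}$ is $\exp\{-\delta B(0)^Tr(0)-Y\}$, where $Y=\int\delta B^Tdr$. In addition, reweight the population at age zero by a factor proportional to $\exp\{\delta B(0)^Tr(0)\}$. This changes no hazard. The sampled density ratio is then $e^{-Y}/\E e^{-Y}$, with $|Y|\le C\epsilon b^\alpha$. This proves (i).

The chi-square divergence of one observation is at most
\[
C\,\E Y^2\le C\,\E\int|\delta B|^2dV\le C\epsilon^2b^{2\alpha+1}=C\epsilon^2/n .
\]
For small $\epsilon$, the two laws of the sample are thus within total variation distance $1/2$. By the two-point argument \citep[Chapter 2]{tsybakov}, every estimator errs by at least half the difference between the two target values, with probability at least $1/4$ under one of the laws.

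It remains to bound this difference. For $B_j(t)$ take $t_0=t$. For $H_{013}(t)$ and $H_{023}(t)$, which equal $B_j(0)-B_j(t)$, take $t_0=0$. In these cases the difference is $\epsilon b^\alpha$ for large $n$. For $S(t)$ and $G(t)$ take $t_0=0$ and $j=1$, and use Eq.~(\ref{eq:pop}), in which the factor $\E e^{-Y}$ cancels. The denominator becomes $\E\{W(0)e^{\delta B_1(0)r_1(0)}\}$, so it grows by a factor of at least $1+\epsilon b^\alpha/C$. The numerators are positive and change by at most $C\,\E\int|\delta B|dV=O(b^{\alpha+1})$. The difference is therefore at least a constant times $\epsilon b^\alpha$.
\end{proof}

\medskip\noindent\underline{No follow-up}

\begin{proof}[Proof of Theorem 5]
Nonzero polynomials multiplied by exponentials $e^{\gamma^Tz}$ with distinct $\gamma$ are linearly independent on any ball. Hence A.5 implies A.2, in both the original and the enlarged model. The proofs of Lemmas 1--2 and Theorems 2--3 therefore apply to the enlarged model without change.

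\emph{Step 1: identification.} Consider any $(\phi,\theta)$ with $a$ bounded, $B$ Lipschitz and nonincreasing, and $B(c)=0$. Suppose that $\E\int f\{t,Z(t-)\}d\Psi(t;\phi,\theta)=0$ for all monomials $f$. By Lemma 1, this holds for every model that generates the true sampled law. A finite signed measure on a compact set is determined by its moments, so the equation extends to all bounded Borel $f$. We show that $(\phi,\theta)=(\phi^o,\theta^o)$.

Let $\nu(dt,dz)=\E[I\{Z(t-)\in dz\}dN(t)]$, and write $-\phi^TF$ as
\[
\eta(t,z)=a(t)^T(1,z^T)^T+B_1(t)e^{\theta_1^Tz}-B_2(t)e^{\theta_2^Tz}.
\]
Since $|B(s)|\le C(c-s)$, we have $|w(t;\phi,\theta)-1|\le C(c-t)V\{(t,c]\}$. Use the instrument $fe^\eta$, where $|f|\le1$ and $f$ vanishes unless $t\in[c-2\epsilon,c-\epsilon]$. By A.1,
\[
\Big|\int f\,d\nu-\iint fe^{\eta}\,m_t(dz)\,dt\Big|\le C\epsilon^3 .
\]
The same holds for the true $\eta^o$. Subtracting and maximizing over $f$ gives
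\[
\int_{c-2\epsilon}^{c-\epsilon}\int|e^\eta-e^{\eta^o}|\,m_t(dz)\,dt\le C\epsilon^3 .
\]
By A.5 there are then ages $t_i\uparrow c$ at which the $L^1$-norm of $(\eta-\eta^o)(t_i,\cdot)$ on the ball is at most $C(c-t_i)^2$.

Divide by $c-t_i$. Along a subsequence, $B(t_i)/(c-t_i)\to x\ge0$ and $B^o(t_i)/(c-t_i)\to x^o>0$, componentwise. The affine functions form a closed subspace of $L^1$, so
\[
x_1e^{\theta_1^Tz}+x_2^oe^{\theta_2^{oT}z}-x_2e^{\theta_2^Tz}-x_1^oe^{\theta_1^{oT}z}
\]
is affine on the ball. The last term is negative and has a nonzero exponent, so a positive term must have the same exponent. As $\theta_2^o\ne\theta_1^o$, this forces $\theta_1=\theta_1^o$. Symmetrically, $\theta_2=\theta_2^o$. Theorem 1 now gives $\phi=\phi^o$.

\emph{Step 2: the initial estimator.} The parameter set in Eq.~(\ref{eq:init}) is compact by the Arzel\`a--Ascoli theorem, and it contains the truth. The criterion is Lipschitz on this set with a nonrandom constant. It therefore converges uniformly in probability to its population version. By Step 1 that version vanishes only at the truth, so $\widetilde\theta$ is consistent.

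\emph{Step 3: the updates.} Let $\widehat\phi=(\widehat a,\widehat B_j,\widehat D_j)$ be the fixed point in the enlarged model at $\theta^o$. Let $\epsilon_n$ be the sum of $\|\widehat\phi-\phi^o\|_\infty$ and
\[
\max_k\,b^{-1}\sup_{g\in\mathcal G_k}\Big|\Pn\int g^T\partial_\theta F\,d\Psi\Big| .
\]
Then $\epsilon_n=o_p(1)$, by Eq.~(\ref{eq:rates}), Lemma 1 and Bernstein's inequality. For small $h=\theta-\theta^o$, put $u=(\widehat a,\widehat B_j,\widehat D_j-\widehat B_jh_j)$, which lies in $\mathcal S_K$ with probability tending to one. We have
\begin{multline*}
\{\widehat B_j+(\widehat D_j-\widehat B_jh_j)^Tz\}e^{\theta_j^Tz}-(\widehat B_j+\widehat D_j^Tz)e^{\theta_j^{oT}z}\\
=\widehat B_j\,e^{\theta_j^{oT}z}\{(1-h_j^Tz)e^{h_j^Tz}-1\}+\widehat D_j^Tz\,e^{\theta_j^{oT}z}(e^{h_j^Tz}-1).
\end{multline*}
On bounded sets of $z$, the function multiplying $\widehat B_j$ and its gradient are $O(|h|^2)$. The function multiplying $\widehat D_j$ and its gradient are $O(|h|)$, and $|\widehat D_j|\le\epsilon_n$. So both $\phi^TF$ and $\ln w$ change by at most $C|h|(|h|+\epsilon_n)$ when $(\widehat\phi,\theta^o)$ is replaced by $(u,\theta)$.

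Since $U_n(g;\widehat\phi,\theta^o)=0$, it follows on $\Omega_n$ that for $g\in\mathcal G_k$,
\[
U_n(g;u,\theta)=\Pn\int g^T(F_\theta-F_{\theta^o})\,d\Psi(\cdot\,;\widehat\phi,\theta^o)+O\{b|h|(|h|+\epsilon_n)\}.
\]
Expanding $F_\theta$ to first order and replacing $\widehat\phi$ by $\phi^o$ shows that the first term obeys the same bound as the second. Lemma 2 gives $\|\widehat\phi_\theta-u\|_\infty\le C|h|(|h|+\epsilon_n)$, simultaneously for all small $h$.

As $\int\widehat B_j\,dt\to\int B_j^o\,dt>0$, the update in Eq.~(\ref{eq:update}) sends $h$ to
\[
\Delta_n+O\{|h|(|h|+\epsilon_n)\},\qquad \Delta_{nj}=\int\widehat D_j\,dt\Big/\int\widehat B_j\,dt .
\]
Theorem 3(i), applied with $\theta^o$ known, shows that $\Delta_n$ is an average of bounded zero-mean i.i.d.\ vectors plus $o_p(n^{-1/2})$. The starting error is $o_p(1)$ by Step 2. So, with probability tending to one, the successive errors stay small and satisfy $|h^{(i+1)}|\le|\Delta_n|+|h^{(i)}|/2$. After $\lceil\log_2n\rceil$ updates the error is at most $2|\Delta_n|+1/n$. The last update gives $\widehat\theta-\theta^o=\Delta_n+o_p(n^{-1/2})$, which is A.4.
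\end{proof}

\end{document}
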